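# Select-DPFL: The Privacy Cost of Choosing Between Head-Tuning and Full-Tuning in Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In Differentially Private Federated Learning (DPFL), the server must decide whether to tune only the head of a pre-trained model or also its $p$ backbone parameters. Pretrain-DPFL makes this choice with a privacy budget independent of $p$. We determine, up to logarithmic factors, the worst-case cost of the choice for least-squares losses whose per-record Gram matrices have spectrum in $[1,\kappa]$. The goal is to choose within a factor $\gamma$ of the better strategy, when full-tuning pays a given price for its noise. Let $r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\gamma_\ell=\frac{1+r^\ell}{1-r^\ell}$. For fixed $\ell\ge3$ and $\gamma_{\ell+1}<\gamma<\gamma_\ell$, an even number $N$ of clients with $m$ records each and an untrusted server need

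$$Nm^2\epsilon^2=\tilde\Theta\big(p^{(\ell-2)/(\ell-1)}\big).$$

This holds for heads of size at most $\sqrt p$, for $1/p\le\epsilon\le1$, and for sufficiently small inverse-polynomial $\delta$. Under pure privacy, the left side becomes $N\min\{m\epsilon,m^2\epsilon^2\}$. The lower bounds allow unlimited interaction and communication. For $\gamma>\gamma_3$, or with a trusted curator, the cost does not depend on $p$.

## 1. Introduction

DPFL protects client records by adding noise to what clients release, and the damage grows with the number of trained parameters. Pre-training offers a way to limit this damage. Head-tuning (HT) trains only the $n$ parameters of the head and needs little noise. Full-tuning (FT) also trains the $p$ backbone parameters and can reach a lower loss. Which is better depends on the data [1, 2].

Trying both strategies spends the budget of a full training run. Jin et al. [1] avoid this in Pretrain-DPFL. Each client reports six scalars under a budget of $0.01$, and the server picks the strategy with the smaller convergence bound. Their rule predicts the winner in their experiments, but they do not bound its error in the worst case. Existing selection results do not settle the matter. Private tuning is cheap with a trusted curator [3]. The recent lower bound for selection from noisy aggregates [4] grows with the number of candidates, which here is two. The closest statistical result is by Kong and Valiant [5], who estimate the best loss of a linear model from fewer samples than are needed to fit it. Their obstacle is sampling error, whereas ours is privacy alone.

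We study least squares, where the losses are smooth and strongly convex. Even here, the cost of the choice is a power of $p$. The exponent climbs through $\frac12,\frac23,\frac34,\dots$ as the tolerance $\gamma$ shrinks, and we locate every jump exactly. Under the assumptions in the abstract, with $\alpha_\ell=\frac{\ell-2}{\ell-1}$, the costs are as follows.

| Access to the data | Resource | Cost for $\gamma_{\ell+1}<\gamma<\gamma_\ell$ |
|---|---|---|
| Untrusted server, $(\epsilon,0)$-DP | $N\min\{m\epsilon,m^2\epsilon^2\}$ | $\tilde\Theta(p^{\alpha_\ell})$ |
| Untrusted server, $(\epsilon,\delta)$-DP | $Nm^2\epsilon^2$ | $\tilde\Theta(p^{\alpha_\ell})$ |
| Gaussian aggregates, $\rho$-zCDP by composition | $N^2m^2\rho$ | $\tilde\Theta(p^{\alpha_\ell})$ |
| Trusted curator, $(\epsilon,0)$-DP | $Nm\epsilon$ | $O(1)$ |

Several ingredients come from earlier work. Estimating a loss through a polynomial approximation of the inverse follows [5]. Encoding a product of orthogonal matrices in a linear system adapts the clock construction of [6]. Our shortest product is a form of the vector-in-subspace problem [7, 8], for which Wang [9] recently gave tight communication bounds. Communication exponents of the form $1-1/k$ are known for lifted Forrelation problems [10], but these bounds count bits and do not give our thresholds. The cleanup of posterior covariances in Lemma 3 is an idea of Girish, Sinha, Tal and Wu [11]. That pure privacy limits information is due to McGregor et al. [12]. Approximate privacy allows a client with identical records to publish them, so it needs a different argument. Ours starts from the tracing inequality of [13].

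The paper makes three contributions. *Firstly*, we give a selector with a worst-case guarantee, under both the Laplace and the Gaussian mechanism. *Secondly*, we prove a matching lower bound for all private protocols. Its dependence on $N$ comes from a high-probability information bound for fully interactive $(\epsilon,\delta)$-private clients. *Lastly*, we extend the lower bound to noisy aggregation and to predicting the winner of actual noisy HT and FT runs.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Constants $C$ may change from line to line. They never depend on $p,n,N,m,\epsilon$ or $\delta$.

### 2.1 Differential Privacy

**Definition 1 (Private protocol).** There are $N$ clients with $m$ records each. A protocol produces a public transcript $\Pi$ with an arbitrary finite number of messages. The first is the server's randomness and the last is the output. Earlier messages determine who speaks next. A client's message depends on earlier messages, its records and its private randomness. The protocol is $(\epsilon,\delta)$-DP if

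$$\Pr[\Pi\in\mathcal S]\le e^\epsilon\Pr[\Pi'\in\mathcal S]+\delta$$

for every event $\mathcal S$, whenever $\Pi$ and $\Pi'$ come from datasets that differ in one record.

We assume $\epsilon\le1$. The *effective budget* is

$$\mathcal B=\begin{cases}N\min\{m\epsilon,m^2\epsilon^2\},&\delta=0,\\ Nm^2\epsilon^2,&\delta>0.\end{cases}$$

We use the standard *product property* of protocols. Independent inputs stay independent given any prefix of the transcript, and a message changes only the posterior of its sender. Both facts hold because the likelihood of a prefix has one factor per party.

### 2.2 Choosing a Fine-tuning Strategy

Let $\theta\in\mathbb R^{p+n}$ be the displacement from the pre-trained model, with $n\ge1$, and let $D=p+n+1$.

**Assumption 1 (Least squares).** Fix $\kappa>1$. A record is a symmetric $D\times D$ matrix $Z$ with $I\preceq Z\preceq\kappa I$. Its loss is $(1,\theta)^\top Z(1,\theta)$.

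This is the multi-output loss $|y-J\theta|^2$, where $Z$ is the Gram matrix of $[y,-J]$. Let $Q$ be the average of all records, and let $F(\theta)=(1,\theta)^\top Q(1,\theta)$.

**Definition 2 (HT and FT losses).** $F_{\rm FT}$ is the minimum of $F$. $F_{\rm HT}$ is its minimum when the $p$ backbone coordinates are zero.

If $e_0$ is the first basis vector, the Schur complement formula gives

$$F_{\rm FT}=1/(e_0^\top Q^{-1}e_0).\tag{1}$$

The same formula, applied to the block of $Q$ on $e_0$ and the head, gives $F_{\rm HT}$.

**Definition 3 (Selector).** Given a public price $\tau\ge1$, the risk of HT is $F_{\rm HT}$ and the risk of FT is $\tau F_{\rm FT}$. A *$\gamma$-selector* outputs, on every dataset and with probability at least $2/3$, a strategy whose risk is at most $\gamma$ times the smaller risk.

The price represents the extra noise of FT. Corollary 2 replaces it with the noise of actual training runs. Throughout,

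$$r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma_\ell=\frac{1+r^\ell}{1-r^\ell},\qquad \alpha_\ell=\frac{\ell-2}{\ell-1},$$

and $\mathsf T_j$ is the Chebyshev polynomial of degree $j$. Note that $\gamma_2=\frac{\kappa+1}{2\sqrt\kappa}$.

### 2.3 Standard Inequalities

**Fact 1 (Log-Sobolev inequality; see [15]).** Let $q\ge3$, and let $\mu$ be the uniform measure on a product of spheres $S^{q-1}$ and groups $SO(q)$. For Lipschitz $g$,

$$\int g^2\ln\frac{g^2}{\int g^2d\mu}\,d\mu\le\frac Cq\int|\nabla g|^2d\mu.$$

Consequently, each factor $\xi$ satisfies $\|\langle u,\xi\rangle\|_k\le C_0\sqrt{k/q}\,|u|$ for all $u$ and $k\ge2$, with an absolute constant $C_0\ge1$.

**Fact 2 (Burkholder [16]).** Let a Hilbert-valued martingale have final value $\mathsf M$. Let $[\mathsf M]$ be the sum of the squared norms of its initial value and its increments. For $k\ge2$,

$$k^{-1}\big\|[\mathsf M]^{1/2}\big\|_k\le\|\mathsf M\|_k\le k\big\|[\mathsf M]^{1/2}\big\|_k.$$

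## 3. Select-DPFL Framework

### 3.1 Select-DPFL

Algorithm 1 runs a few rounds of noisy power iteration. Each iterate may consist almost entirely of noise, but its inner product with any fixed vector remains accurate. The algorithm uses the following private averaging routine.

**Proposition 1 (Variance of the private mean).** Let $x$ map records into a Euclidean unit ball. There is a routine $\mathrm{Mean}(x)$ that estimates the average of $x(Z)$ without bias and with covariance at most $\sigma^2I$. Here $\sigma^2=C/\mathcal B$ if $\delta=0$, and $\sigma^2=C\ln(2/\delta)/\mathcal B$ otherwise. Any fixed number of adaptive calls is $(\epsilon,\delta)$-DP, with $C$ depending on that number.

*Proof.* If $\delta>0$, each client applies the Gaussian mechanism to its own average, and the server averages the results.

If $\delta=0$, we use random signs, as in [14]. Each client publishes $k=\lceil m\epsilon\rceil$ independent standard Gaussian vectors $g$. For each $g$, it releases its average of $|x|\operatorname{sign}\langle g,x\rangle\in[-1,1]$, plus Laplace noise of scale $Ck/(m\epsilon)$. The server multiplies each number by $\sqrt{\pi/2}\,g$ and averages the $Nk$ vectors. The estimate is unbiased because $\mathbb E[g\,|x|\operatorname{sign}\langle g,x\rangle]=\sqrt{2/\pi}\,x$. Its covariance is at most

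$$\frac{C}{Nk}\Big(1+\frac{k^2}{m^2\epsilon^2}\Big)I\preceq\frac C{\mathcal B}I.$$

In both cases, privacy follows from basic composition. ∎

Define a polynomial $\tilde P_\ell$ of degree $\ell$ by

$$1-x\tilde P_\ell(x)=\mathsf T_{\ell+1}\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\mathsf T_{\ell+1}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

On $[1,\kappa]$, the right side has absolute value at most $\omega=2r^{\ell+1}/(1+r^{2\ell+2})$. Since $\sqrt{(1+\omega)/(1-\omega)}=\gamma_{\ell+1}$, the polynomial $P_\ell=\tilde P_\ell/\sqrt{1-\omega^2}$ satisfies

$$\gamma_{\ell+1}^{-1}\le xP_\ell(x)\le\gamma_{\ell+1}\qquad(1\le x\le\kappa).\tag{2}$$

> **Algorithm 1: Select-DPFL, with degrees $\ell$ and $\ell'$**
>
> **Step 1.** Set $z_0=e_0$. For $j=1,\dots,\ell-1$, set $z_j=|z_{j-1}|\,\mathrm{Mean}\big(Z\mapsto \frac{Zz_{j-1}}{\kappa|z_{j-1}|}\big)$, or $z_j=0$ if $z_{j-1}=0$.
>
> **Step 2.** For $j=1,\dots,\ell$, set $\hat\mu_j=\mathrm{Mean}\big(Z\mapsto\mathrm{clip}_{[-1,1]}(e_0^\top Zz_{j-1}/\kappa)\big)$.
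>
> **Step 3.** Obtain $\hat V_{\rm FT}$ by substituting $\kappa^j\hat\mu_j$ for $x^j$ in $P_\ell(x)$, for each $j\ge1$.
>
> **Step 4.** Obtain $\hat V_{\rm HT}$ by repeating Steps 1–3 with degree $\ell'$ on the $(n+1)$-dimensional head block.
>
> **Step 5.** Output FT if $\hat V_{\rm FT}\ge\tau\hat V_{\rm HT}$, and HT otherwise.

**Theorem 1 (Upper bound).** Let Assumption 1 hold. Fix $\ell\ge2$ and $\gamma>\gamma_{\ell+1}$, and choose $\ell'\ge2$ with $\gamma_{\ell+1}\gamma_{\ell'+1}<\gamma$. Algorithm 1 is an $(\epsilon,\delta)$-DP $\gamma$-selector for every price, provided that

$$\mathcal B\ge\begin{cases}C(p^{\alpha_\ell}+n),&\delta=0,\\ C(p^{\alpha_\ell}+n)\ln(2/\delta),&\delta>0.\end{cases}$$

*Proof.* Let $\eta\in(0,1)$ be a small constant. For large $C$, we have $\sigma^2\le\eta\min\{D^{-\alpha_\ell},(n+1)^{-1}\}$.

Put $\bar Q=Q/\kappa$ and write $z_j=\bar Qz_{j-1}+w_j$. Given the past, $w_j$ is centered with covariance at most $\sigma^2|z_{j-1}|^2I$. Hence $\mathbb E|z_j|^2\le(1+\sigma^2D)^j$. For fixed $|u|\le1$ and $j\le\ell-1$,

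$$\mathbb E\langle u,z_j-\bar Q^je_0\rangle^2=\sum_{i=1}^j\mathbb E\langle\bar Q^{j-i}u,w_i\rangle^2\le\ell\sigma^2(1+\sigma^2D)^{\ell-2}\le\ell2^\ell\eta.$$

The last step uses $1+\sigma^2D\le2D^{1/(\ell-1)}$.

Apply this with $u=Ze_0/\kappa$ for each record. The target $\langle u,\bar Q^je_0\rangle$ lies in $[-1,1]$, so clipping does not increase the error. Therefore

$$\mathbb E|\hat\mu_j-e_0^\top\bar Q^je_0|\le\sqrt{\ell2^\ell\eta}+\sqrt\eta\qquad(1\le j\le\ell).$$

The same argument applies to the head block, since $\alpha_{\ell'}<1$.

Both $1/F_{\rm FT}$ and $1/F_{\rm HT}$ are at least $1/\kappa$. For small $\eta$, equations (1) and (2) and Markov's inequality therefore show that, with probability at least $2/3$, both estimates are positive and $\hat V_{\rm FT}/\hat V_{\rm HT}$ is within a factor $\gamma$ of $F_{\rm HT}/F_{\rm FT}$. On this event, Step 5 loses at most a factor $\gamma$. ∎

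### 3.2 Theoretical Analysis

We now show that no private protocol does substantially better. We state the parameter range and prove three lemmas before the main theorem.

**Assumption 2.** The integer $\ell\ge3$ is fixed and $p$ is sufficiently large. Moreover, $n\le p$, $N$ is even, $1/p\le\epsilon\le1$, and $0\le\delta\le p^{-14\ell}$.

Call the two halves of the clients Alice and Bob. A *chain* is a tuple $(v,U_2,\dots,U_{\ell-1},w)$ of two unit vectors and $\ell-2$ special orthogonal matrices. Its *value* is

$$s=\langle w,U_{\ell-1}\cdots U_2v\rangle.$$

Put $q=\lfloor p/(2\ell-2)\rfloor-2$, and take two chains in dimension $q+2$. Give each chain its own blocks $E_1,\dots,E_{\ell-1}$ of backbone coordinates. Regard $v$ as a vector in $E_1$, each $U_j$ as a map $E_{j-1}\to E_j$, and $w$ as a vector in $E_{\ell-1}$.

Alice owns the odd positions of the first chain and the even positions of the second. Bob owns the rest. Each block is then touched by exactly one factor of each party. Each party owns two end vectors, which lie in different blocks.

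Let $y_A$ be the sum of Alice's two end vectors divided by $\sqrt2$. Define a symmetric matrix $R_A$ with $R_A^2=I$ as follows.

- On the span of $e_0$ and the blocks of her end vectors, $R_A=I-(e_0-y_A)(e_0-y_A)^\top$. This swaps $e_0$ and $y_A$.
- For each $U_j$ she owns, $R_A$ acts as $U_j$ on $E_{j-1}$ and as $U_j^\top$ on $E_j$.
- On all remaining coordinates, including the head, $R_A=I$.

Put $Q_A=\frac{\kappa+1}2I-\frac{\kappa-1}2R_A$, whose eigenvalues are $1$ and $\kappa$. Define $y_B$, $R_B$ and $Q_B$ in the same way, and let $Q=(Q_A+Q_B)/2$. Let $\mathcal Q_\pm$ be the set of matrices $Q$ obtained when both chains have value $\pm1$.

**Lemma 1 (Losses of the hard instances).** For $Q\in\mathcal Q_\pm$, we have $F_{\rm HT}=\frac{\kappa+1}2$ and $F_{\rm FT}=\sqrt\kappa\,\gamma_\ell^{\mp1}$.

*Proof.* The head is decoupled from $e_0$, so $F_{\rm HT}=e_0^\top Qe_0=\frac{\kappa+1}2$.

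Let $s=\pm1$ be the common value. Apply $R_A$ and $R_B$ alternately to $e_0$, starting with either one. The first step gives the normalized sum of the starting party's end vectors. The next $\ell-2$ steps carry each of these vectors along its chain to $s$ times the opposite end vector. Both opposite ends belong to the party that acts at step $\ell$, so that step gives $se_0$. All intermediate vectors are orthogonal to $e_0$.

Let $R=(R_A+R_B)/2$. By the Chebyshev recurrence and $R_A^2=R_B^2=I$, the matrix $2\mathsf T_j(R)$ is the sum of the two alternating products of length $j$. Hence $e_0^\top\mathsf T_j(R)e_0$ equals $s^{j/\ell}$ if $\ell$ divides $j$, and is zero otherwise. For $|x|\le1$,

$$1+2\sum_{j\ge1}r^j\mathsf T_j(x)=\frac{1-r^2}{1-2rx+r^2}=\frac{\sqrt\kappa}{\frac{\kappa+1}2-\frac{\kappa-1}2x}.$$

Substituting $R$ for $x$ gives $\sqrt\kappa\,e_0^\top Q^{-1}e_0=\frac{1+sr^\ell}{1-sr^\ell}=\gamma_\ell^{\,s}$. Now apply (1). ∎

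**Definition 4 (Leakage).** Let Alice and Bob have independent random inputs $X$ and $Y$. Let $f_\Pi$ be the density of the posterior of $X$ with respect to its prior. A protocol has *leakage* $(c,\beta)$ if $\Pr[f_\Pi(X)>e^c]\le\beta$ and the same bound holds for $Y$.

To obtain small leakage from approximate privacy, we perturb the records. Let $\mathrm{proj}$ symmetrize a matrix and clip its eigenvalues to $[1,\kappa]$. Fix a constant $\zeta>0$. Record $j$ of Alice's client $i$ is

$$Z_{ij}=\mathrm{proj}(\tilde Z_{ij}),\qquad\tilde Z_{ij}=Q_A+\zeta G_{ij}/\sqrt D,\tag{3}$$

where the $G_{ij}$ are independent standard Gaussian matrices. Bob's records are generated from $Q_B$ in the same way.

**Lemma 2 (Privacy bounds leakage).** Let Assumption 2 hold and let $\mathcal B\le p$. Let $X,Y$ be independent, with laws as in Fact 1. Let $Q_A(X)$ and $Q_B(Y)$ be smooth maps that are $C$-Lipschitz in Frobenius norm. On the records (3), every $(\epsilon,\delta)$-DP protocol has leakage $(c,q^{-5\ell})$ with

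$$c=C(\mathcal B\ln^4p+\ln p).$$

*Proof.* By symmetry, it suffices to treat Alice. If $\delta=0$ and $m\epsilon\ge1$, group privacy gives $f_\Pi\le e^{Nm\epsilon}=e^{\mathcal B}$. In all other cases $\mathcal B=Nm^2\epsilon^2$, and so $Nm^2\le p^3$. For Alice's clients, put

$$S_i=\mathbb E\Big[\sum_jG_{ij}\Bigm|X,\Pi\Big],\qquad S=\sum_iS_i.$$

*Step 1: one client.* Let $V_i=S_i\mathbf 1\{|S_i|>4m\epsilon\}$, which is a function of $(X,\Pi)$. Then $\mathbb E|V_i|^2=\sum_j\mathbb E\langle G_{ij},V_i\rangle$.

Fix $j$, and let $\Pi'$ be a transcript generated after resampling $G_{ij}$. Using the original $G_{ij}$ in both, put

$$\xi=\langle G_{ij},V_i(X,\Pi)\rangle,\qquad\xi'=\langle G_{ij},V_i(X,\Pi')\rangle.$$

The pair $(X,\Pi')$ has the law of $(X,\Pi)$ and is independent of $G_{ij}$. Hence $\mathbb E\xi'=0$ and $\mathbb E|\xi'|\le\mathbb E|V_i|$. For $t>0$, privacy and Chebyshev's inequality give

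$$\Pr[\xi>t]\le e^\epsilon\Pr[\xi'>t]+\min\{\delta,\|\xi\|_2^2/t^2\}.$$

The same holds with $(\xi,\xi')$ replaced by $(-\xi',-\xi)$. Integrating both inequalities yields

$$\mathbb E\xi\le\sinh(\epsilon)\,\mathbb E|\xi'|+2\sqrt\delta\,(\|\xi\|_2+\|\xi'\|_2)\le2\epsilon\,\mathbb E|V_i|+7D^2\sqrt{m\delta}.$$

Here we bounded both $L^2$ norms by $\|G_{ij}\|_4\|S_i\|_4\le\sqrt{3m}\,D^2$. Sum over $j$ and use $2m\epsilon|V_i|\le|V_i|^2/2$ to get $\mathbb E|V_i|^2\le14D^2m^{3/2}\sqrt\delta$. Since $D\le3p$,

$$\sum_i\mathbb E|V_i|^2\le63p^5\sqrt\delta.\tag{4}$$

*Step 2: all clients.* Reveal $X$, and then reveal the messages one at a time. Write $\Delta_t$ for the increment of a conditional expectation at time $t$. Given $X$, the datasets of Alice's clients are independent of each other and of Bob's data. By the product property, $\Delta_tS_i=0$ unless client $i$ speaks at time $t$. Let $\chi_{it}$ be the predictable indicator that it does. Then $S=S'+S''$, where

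$$S'=\sum_{t,i}\chi_{it}\Delta_t(S_i-V_i),\qquad S''=\sum_{t,i}\chi_{it}\Delta_tV_i.$$

Only one client speaks at a time. Therefore $\mathbb E|S''|^2\le\sum_i\mathbb E|V_i|^2$ and $[S']\le\sum_i[S_i-V_i]$. We also have $|S_i-V_i|\le4m\epsilon$. Two applications of Fact 2 give, for $k\ge2$,

$$\|S'\|_k\le k\Big(\sum_i\big\|[S_i-V_i]^{1/2}\big\|_k^2\Big)^{1/2}\le4k^2\sqrt{\mathcal B}.$$

Put $\Lambda=4ek^2\sqrt{\mathcal B}$. Then $\mathbb E[|S'|^2\mathbf 1\{|S'|>\Lambda\}]\le\Lambda^2e^{-k}$. Together with (4), this shows that every event $\mathcal E$ satisfies

$$\mathbb E[|S|^2\mathbf 1_{\mathcal E}]\le2\Lambda^2(\Pr[\mathcal E]+e^{-k})+126p^5\sqrt\delta.\tag{5}$$

*Step 3: the posterior density.* Let $\varphi_x$ be the Gaussian density of Alice's array $\tilde Z$ given $X=x$, and let $\bar\varphi$ be its marginal density. Then $f_\Pi(x)=\mathbb E[\varphi_x(\tilde Z)/\bar\varphi(\tilde Z)\mid\Pi]$. Since $x$ ranges over a compact set, we may differentiate under the expectation. Writing $Q_A'$ for the derivative of $Q_A$, we obtain

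$$\nabla\ln f_\Pi(X)=\frac{\sqrt D}\zeta\,Q_A'(X)^\top S,\qquad\text{so}\qquad|\nabla\ln f_\Pi(X)|^2\le Cq|S|^2.$$

For $c>0$, apply Fact 1 to $g=(\sqrt{f_\Pi}-e^{c/2})_+$. The set $\{g>0\}$ has prior measure at most $e^{-c}$. By Jensen's inequality, the left side of Fact 1 is therefore at least $c\int g^2d\mu$. Moreover, $g^2\ge f_\Pi/4$ wherever $f_\Pi>4e^c$, and almost everywhere

$$|\nabla g|^2=\tfrac14f_\Pi|\nabla\ln f_\Pi|^2\,\mathbf 1\{f_\Pi>e^c\}.$$

Let $\beta(c)=\Pr[f_\Pi(X)>e^c]$. Averaging over $\Pi$ gives

$$c\,\beta(c+\ln4)\le C\,\mathbb E\big[|S|^2\mathbf 1\{f_\Pi(X)>e^c\}\big].$$

By (5), there is $c_0=C(\Lambda^2+1)$ such that every $c\ge c_0$ satisfies

$$\beta(c+\ln4)\le\tfrac12\big(\beta(c)+e^{-k}+p^5\sqrt\delta\big).$$

Iterating gives $\beta(c_0+j\ln4)\le2^{-j}+e^{-k}+p^5\sqrt\delta$. The last term is at most $p^{-5\ell-1}$. Taking $j$ and $k$ to be large multiples of $\ln p$ proves the lemma. ∎

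The next lemma gains a factor of about $\sqrt c$ over applying Cauchy–Schwarz to the two posterior means. This gain is what makes the exponent exact.

**Lemma 3 (Leakage bounds correlation).** Let $X,Y$ be independent. Let $A=A(X)$ and $B=B(Y)$ be centered Euclidean vectors of norm at most $M$, where $M\ge3$. Suppose that for some fixed $a,b\ge1$, all unit vectors $u$ and all $k\ge2$,

$$\|\langle u,A\rangle\|_k\le k^{a/2},\qquad\|\langle u,B\rangle\|_k\le k^{b/2}.$$

Put $L=\ln M$. Every two-party protocol with leakage $(c,M^{-5})$, where $c\ge1$, satisfies

$$\mathbb E\big|\mathbb E[\langle A,B\rangle\mid\Pi]\big|\le C\,c^{(a+b-1)/2}L^{(a+b+3)/2}.$$

*Proof.* Put $k=9cL$, $H_A=9k^{a/2}$ and $\lambda_A=20H_A^2L/c$. Define $H_B$ and $\lambda_B$ likewise. Initially $\operatorname{Cov}(A)\preceq2^aI\preceq\lambda_AI$, and similarly for $B$.

*Step 1: cleanup.* For the analysis, we insert extra messages that the protocol ignores. After each of her messages, Alice repeats the following while the posterior covariance of $A$ has an eigenvalue above $\lambda_A$. She takes a top unit eigenvector $u$ and announces $\lfloor\langle u,A\rangle\rfloor$. Bob does the same. Once either party has made $\lceil c\rceil$ such cleanups, we declare *overflow* and make no more.

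Let $\mathcal F_t$ be the enlarged history, and let $A_t,B_t$ be the posterior means. The index $\infty$ denotes the final time. The product property still holds, so $\langle A_t,B_t\rangle=\mathbb E[\langle A,B\rangle\mid\mathcal F_t]$.

*Step 2: the final means are small.* The final history is determined by $\Pi$ and the list $W$ of announced integers. There are at most $(2M+3)^{2\lceil c\rceil}\le e^{8cL}$ possible lists. Let $u(\Pi,W)$ be a unit vector in the direction of $A_\infty$, and let $\mathcal E=\{f_\Pi(X)\le e^c\}$. Sum over all lists and replace the posterior by $e^c$ times the prior. This gives

$$\mathbb E\big[|\langle u(\Pi,W),A\rangle|^k\mathbf 1_{\mathcal E}\big]\le e^{8cL+c}k^{ak/2}\le(ek^{a/2})^k.$$

We also have

$$|A_\infty|\le\mathbb E\big[|\langle u,A\rangle|\mathbf 1_{\mathcal E}\bigm|\mathcal F_\infty\big]+M\Pr[\mathcal E^{\mathsf c}\mid\mathcal F_\infty].$$

By Markov's inequality, the first term exceeds $e^2k^{a/2}$ with probability at most $e^{-k}$. The second exceeds $1$ with probability at most $M^{-4}$. Thus

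$$\Pr[|A_\infty|>H_A]\le2M^{-4},\qquad\mathbb E|A_\infty|^2\le2H_A^2.\tag{6}$$

The same bounds hold for $B$.

*Step 3: overflow is rare.* Let $V=\sum_t\mathbb E[|\Delta A_t|^2\mid\mathcal F_{t-1}]$, where $\Delta A_t=A_t-A_{t-1}$. A cleanup by Alice leaves variance at most $1/4$ in its direction, so it adds at least $\lambda_A/2$ to $V$. If she causes overflow, then $V\ge10H_A^2L$.

Split $A_\infty$ into $A_\infty\mathbf 1\{|A_\infty|\le H_A\}$ and the remainder. Define $V'$ and $V''$ in the same way as $V$ from the martingales of these two parts. Then $V\le2V'+2V''$. By (6), $\Pr[V''>1]\le\mathbb EV''\le2M^{-2}$.

Write $V'=\sum_tv_t$. Each $v_t$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E[\sum_{t'\ge t}v_{t'}\mid\mathcal F_{t-1}]\le H_A^2$. Summing out the last index repeatedly gives the classical energy inequality

$$\mathbb E(V')^j\le j!\,\mathbb E\sum_{t_1\le\dots\le t_j}v_{t_1}\cdots v_{t_j}\le j!\,H_A^{2j}.$$

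Hence $\mathbb E\exp(V'/(2H_A^2))\le2$, and $\Pr[V'>4H_A^2L]\le2M^{-2}$. Outside these two events, $V\le8H_A^2L+2<10H_A^2L$. Counting Bob as well, overflow has probability at most $8M^{-2}$.

*Step 4: chaining.* Stop both martingales at overflow. By Step 3 and Jensen's inequality, the quantity in the lemma is at most $8+\|\langle A_\infty,B_\infty\rangle\|_2$. Only one mean moves at each time, so

$$\mathbb E\langle A_\infty,B_\infty\rangle^2=\mathbb E\sum_t\langle\Delta A_t,B_{t-1}\rangle^2+\mathbb E\sum_t\langle A_{t-1},\Delta B_t\rangle^2.\tag{7}$$

We bound the first sum, and the second is symmetric. In the stopped process, $\operatorname{Cov}(A\mid\mathcal F_t)\preceq\lambda_AI$ at every time $t$ at which Bob moves.

Let $h_j=2^{-j}M$ for $0\le j\le J=\lceil2\log_2M\rceil$. Define an approximation $B^j_t$ that starts at zero and is reset to $B_t$ whenever $|B_t-B^j_{t-1}|>h_j$. Then $B^0_t=0$ and $|B_t-B^j_t|\le h_j$. Martingale increments between resets are orthogonal. By (6), the expected number of resets is therefore at most $2H_B^2/h_j^2$.

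Fix $j\ge1$ and put $z_t=B^j_t-B^{j-1}_t$. This process starts at zero and has norm at most $3h_j$. It changes only when Bob moves, and at most $3H_B^2/h_j^2$ times in expectation. At each change time $t_0$,

$$\mathbb E\Big[\sum_{t>t_0}\langle\Delta A_t,z_{t_0}\rangle^2\Bigm|\mathcal F_{t_0}\Big]\le\operatorname{Var}(\langle A,z_{t_0}\rangle\mid\mathcal F_{t_0})\le9h_j^2\lambda_A.$$

Summing over change times gives $\mathbb E\sum_t\langle\Delta A_t,z_{t-1}\rangle^2\le27\lambda_AH_B^2$. The remainder $B_t-B^J_t$ contributes at most $h_J^2M^2\le1$. By the triangle inequality over the $J$ scales,

$$\Big(\mathbb E\sum_t\langle\Delta A_t,B_{t-1}\rangle^2\Big)^{1/2}\le J\sqrt{27\lambda_A}\,H_B+1\le C\,c^{(a+b-1)/2}L^{(a+b+3)/2}.$$

Substituting into (7) completes the proof. ∎

**Theorem 2 (Lower bound).** Let Assumptions 1 and 2 hold, and fix $\zeta_0>0$. Suppose an $(\epsilon,\delta)$-DP protocol outputs FT with probability at least $2/3$ whenever the average record is within $\zeta_0$ of $\mathcal Q_+$ in operator norm. Suppose it outputs HT with probability at least $2/3$ whenever the average is within $\zeta_0$ of $\mathcal Q_-$. Then

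$$\mathcal B\ge\frac{p^{\alpha_\ell}}{C\ln^7p}.\tag{8}$$

In particular, for fixed $1\le\gamma<\gamma_\ell$, every $(\epsilon,\delta)$-DP $\gamma$-selector at price $\tau=\gamma_2$ satisfies (8).

*Proof.* We first check the last sentence. By Lemma 1, $F_{\rm HT}/(\gamma_2F_{\rm FT})=\gamma_\ell^{\pm1}$ on $\mathcal Q_\pm$. Since $Q\succeq I$, a perturbation of norm $\zeta_0$ multiplies each loss by a factor in $[1-\zeta_0,1+\zeta_0]$. A $\gamma$-selector therefore meets the hypothesis for small $\zeta_0$. To prove (8), we may assume $\mathcal B\le p$.

*Step 1: symmetrization.* Given two chains, run the protocol on the records (3). A record differs from $Q_A$ or $Q_B$ by at most $2\zeta\|G_{ij}\|/\sqrt D$ in operator norm, and $\mathbb E\|G_{ij}\|\le2\sqrt D$. With $\zeta=\zeta_0/200$, the average record is within $\zeta_0/2$ of $(Q_A+Q_B)/2$ with probability at least $0.96$.

If a chain has value within $2\eta$ of $\pm1$, moving $w$ by at most $2\sqrt\eta$ makes its value exactly $\pm1$. Fix $\eta\in(0,1/2)$ so small that doing this in both chains changes $(Q_A+Q_B)/2$ by at most $\zeta_0/2$.

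Before forming the records, randomize each chain using independent public Haar matrices $O_j\in SO(q+2)$:

$$v\mapsto O_1v,\qquad U_j\mapsto O_jU_jO_{j-1}^\top,\qquad w\mapsto O_{\ell-1}w.$$

This action is transitive on chains of a given value. Indeed, it can make every $U_j$ the identity, after which a common rotation moves $(v,w)$ to any pair with the same inner product. The probability of output FT is thus a function $\phi(s_1,s_2)$ of the two values alone. It is at least $0.6$ on $[1-2\eta,1]^2$ and at most $0.4$ on $[-1,-1+2\eta]^2$.

*Step 2: passing to independent inputs.* Let $s$ be the value of a chain with independent uniform factors in dimension $q$. Then $\mathbb Es=0$ and $\mathbb Es^2=1/q$. Let $s^\circ$ have density $x\mapsto q\,\mathbb E[s\mathbf 1\{s>x\}]$ on $[-1,1]$, the zero-bias law [17]. By Fubini's theorem, every Lipschitz function $\Psi$ satisfies

$$\mathbb E[s\Psi(s)]=\mathbb E\Psi'(s^\circ)/q.\tag{9}$$

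Put $s_\pm=\pm(1-\eta)+\eta s^\circ$. Change the arguments of $\phi$, one at a time, from independent copies of $s_-$ to independent copies of $s_+$. One of the two changes raises the expectation by at least $0.1$. Fixing the other argument at a suitable value gives a one-variable function $\psi$ with $\mathbb E\psi(s_+)-\mathbb E\psi(s_-)\ge0.1$. Applying (9) to an antiderivative of $\psi$ gives

$$\int_{-(1-\eta)}^{1-\eta}\mathbb E[s\,\psi(t+\eta s)]\,dt=\frac\eta q\big(\mathbb E\psi(s_+)-\mathbb E\psi(s_-)\big)\ge\frac\eta{10q}.$$

Hence some $|t|\le1-\eta$ satisfies $\mathbb E[s\,\psi(t+\eta s)]\ge\eta/(20q)$.

Choose $v_0,w_0\in\mathbb R^2$ with squared norms $1-\eta$ and inner product $t$. Pad the random chain by replacing $v$, $U_j$ and $w$ with $(\sqrt\eta\,v,v_0)$, $U_j\oplus I_2$ and $(\sqrt\eta\,w,w_0)$. The padded chain has dimension $q+2$ and value $t+\eta s$. Fix the other chain and, by averaging, the public rotations. Alice's and Bob's remaining factors $X$ and $Y$ are now independent and uniform, and

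$$\mathbb E\big|\mathbb E[s\mid\Pi]\big|\ge\mathbb E[s\,\mathbf 1\{\text{output is FT}\}]\ge\frac\eta{20q}.\tag{10}$$

*Step 3: applying the lemmas.* The maps $Q_A(X)$ and $Q_B(Y)$ are affine in the matrix factors and quadratic in the unit vectors. They are therefore smooth and $C$-Lipschitz. Lemma 2 gives leakage $(c,q^{-5\ell})$ with $c=C(\mathcal B\ln^4p+\ln p)$.

Suppose Alice owns $a$ of the random factors and Bob owns $b=\ell-a$. In the coordinate expansion of $s$, each index occurs in exactly one factor of each party. Let $A$ and $B$ be the tensor products of their factors, with each factor multiplied by $\sqrt q/C_0$. These vectors are centered, have norm at most $q^\ell$, and satisfy

$$s=(C_0/\sqrt q)^\ell\langle A,B\rangle.$$

The moment bounds of Lemma 3 follow by induction on the number of factors. If $A=\xi\otimes A'$ and $u$ has slices $u_i$, then Fact 1 and Minkowski's inequality give

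$$\|\langle u,A\rangle\|_k\le\sqrt k\Big(\sum_i\|\langle u_i,A'\rangle\|_k^2\Big)^{1/2}\le k^{a/2}|u|.$$

Lemma 3 with $M=q^\ell$, combined with (10), yields

$$q^{-1}\le Cq^{-\ell/2}c^{(\ell-1)/2}(\ln p)^{(\ell+3)/2}.$$

Since $(\ell+3)/(\ell-1)\le3$, we obtain $c\ge p^{\alpha_\ell}/(C\ln^3p)$. This implies (8). ∎

Theorems 1 and 2 have three consequences.

1. For $\gamma_{\ell+1}<\gamma<\gamma_\ell$ and $n\le\sqrt p$, they match up to powers of $\ln p$, provided that $\delta=0$ or $\ln(1/\delta)=O(\ln p)$.
2. Since $\alpha_2=0$, a budget independent of $p$ suffices for $\gamma>\gamma_3$. Under Assumption 2, it does not suffice for any $\gamma<\gamma_3$, whatever statistics the clients report.
3. The cost comes from federation. The scalar $\ln(F_{\rm HT}/F_{\rm FT})$ has sensitivity at most $2\kappa/(Nm)$. A trusted curator can add Laplace noise to it and obtain a $\gamma$-selector for any fixed $\gamma>1$ once $Nm\epsilon\ge C$.

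### 3.3 Extensions

We first consider the aggregation model of [4]. The server adaptively chooses maps $x_t$ from records into a unit ball. It sees only the global average of $x_t(Z)$ plus $\mathcal N(0,\sigma_t^2I)$, with the noise scales fixed in advance. Redefine $\mathcal B=\sum_t\sigma_t^{-2}$. Composition gives $\rho$-zero-concentrated DP (zCDP) [18] with $\rho=2\mathcal B/(Nm)^2$.

**Corollary 1 (Gaussian aggregates).** Let Assumption 1 hold, with $\ell\ge3$ fixed, $p$ large, $n\le p$ and $N$ even. For fixed $\gamma>\gamma_{\ell+1}$, a budget $\mathcal B=C(p^{\alpha_\ell}+n)$ suffices for a $\gamma$-selector in this model. For fixed $\gamma<\gamma_\ell$, every $\gamma$-selector at price $\gamma_2$ satisfies (8).

*Proof.* For the upper bound, use these queries as Mean in Algorithm 1.

For the lower bound, let Alice and Bob each release their own average with noise variance $2\sigma_t^2$. The mean of their two messages simulates the query. By adaptive composition, any two datasets for Alice give transcripts with order-two Rényi divergence at most $2\mathcal B$. Convexity gives $\mathbb Ef_\Pi(X)\le e^{2\mathcal B}$, and likewise for Bob. By Markov's inequality, the leakage is $(2\mathcal B+5\ell\ln q,\,q^{-5\ell})$. Use this in place of Lemma 2. ∎

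We next replace the price with actual training. Starting from $\theta=0$, run $T$ unclipped updates

$$\theta\leftarrow\theta-\frac1{2\kappa}(\nabla F(\theta)+\mathbf w),$$

either on the head or on all coordinates. The noise coordinates are independent and centered with variance $\nu$, as for Laplace or Gaussian noise. These are the HT and FT updates of [1] with full batches.

**Corollary 2 (Predicting the better run).** Let Assumptions 1 and 2 hold, with $n\le\sqrt p$. There are constants $T$ and $\Delta>0$, and a variance $\nu=\Theta(1/p)$, with the following property. Suppose an $(\epsilon,\delta)$-DP protocol identifies the run with the smaller expected final loss, with probability at least $2/3$, whenever the two expected losses differ by at least $\Delta$. Then it satisfies (8).

*Proof.* Let $H$ be the block of $Q$ on the trained coordinates, and let $F_*$ be the corresponding minimum. Solving the linear recursion gives

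$$\mathbb EF(\theta_T)=F_*+\nu\operatorname{tr}h(H)+\mathrm{err},\qquad h(x)=\frac x{4\kappa^2}\sum_{t=0}^{T-1}(1-x/\kappa)^{2t},$$

where $0\le\mathrm{err}\le\kappa(1-1/\kappa)^{2T}$. Put $\Delta=\frac12\sqrt\kappa(1-1/\gamma_\ell)$, and fix $T$ so that $\mathrm{err}\le\Delta/4$.

For HT, the trace term is $O(\nu n)$. For FT and $Q\in\mathcal Q_\pm$, remove from $H$ the two rank-one terms in $y_A$ and $y_B$. Rotating the blocks then makes every $U_j$ the identity, which gives one fixed matrix $H_0$. Since $h$ is a fixed polynomial that is positive on $[1,\kappa]$,

$$\operatorname{tr}h(H)=\operatorname{tr}h(H_0)+O(1),\qquad\operatorname{tr}h(H_0)=\Theta(p).$$

Choose $\nu$ so that $\nu\operatorname{tr}h(H_0)=\frac{\kappa+1}2-\sqrt\kappa$. By Lemma 1, the expected loss of FT minus that of HT is $\sqrt\kappa(\gamma_\ell^{\mp1}-1)$, up to an error of $\Delta/4+o(1)$. Moving $Q$ by $\zeta_0$ changes $F_*$ and the trace terms by $O(\zeta_0)$. For small $\zeta_0$, FT therefore wins by at least $\Delta$ near $\mathcal Q_+$, and HT wins by at least $\Delta$ near $\mathcal Q_-$. Apply Theorem 2. ∎

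## 4. Examples

The numbers below are evaluations of the formulas above. We ran no experiments.

*A hard instance.* Take $\kappa=9$ and $\ell=3$, and let both chains have value $s=\pm1$. On the invariant subspace spanned by $e_0,y_A,y_B$,

$$Q=\begin{pmatrix}5&-2&-2\\-2&5-2s&0\\-2&0&5-2s\end{pmatrix}.$$

Thus $F_{\rm HT}=5$, while $F_{\rm FT}$ is $7/3$ or $27/7$. In both cases, the clients have the same initial losses, gradient norms, gradient disagreement and Hessian spectra. What differs is the curvature of each party's loss along the other party's gradient.

*Effect of the tolerance $\gamma$.* For $\kappa=9$ and a head of fixed size, the costs are as follows.

| Tolerance | Effective budget |
|---|---|
| $\gamma>9/7$ | independent of $p$ |
| $17/15<\gamma<9/7$ | $\tilde\Theta(p^{1/2})$ |
| $33/31<\gamma<17/15$ | $\tilde\Theta(p^{2/3})$ |
| $65/63<\gamma<33/31$ | $\tilde\Theta(p^{3/4})$ |

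*Effect of the condition number $\kappa$.* Away from the thresholds, $\ell=\lfloor\ln\frac{\gamma+1}{\gamma-1}\big/\ln\frac1r\rfloor$, which grows like $\sqrt\kappa$. At $\gamma=1.1$, the exponent is $2/3$ for $\kappa=9$ and $13/14$ for $\kappa=100$. For comparison, Proposition 1 releases a full gradient with constant error at an effective budget of order $p$.

**Takeaways.** (1) A coarse choice can be made at a cost independent of $p$. (2) A finer choice costs a power of $p$ in the worst case. (3) The saving over an effective budget of order $p$ is about $p^{1/(\ell-1)}$, and it shrinks as the conditioning worsens.

## 5. Conclusion and Future Work

We determined, up to logarithmic factors and within the stated parameter range, the privacy cost of choosing between HT and FT in federated least squares. A rule whose budget does not grow with the backbone can guarantee any factor above $\gamma_3$ and no factor below it. The lower bounds are asymptotic and use worst-case full-rank records, so they do not contradict the experiments of [1]. Open questions include the logarithmic gap, the boundary cases $\gamma=\gamma_\ell$, larger values of $\delta$, and the exact cost for non-quadratic losses.
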